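\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}

\title{When Is Joint Alignment Necessary without Robustness?\\
\large A Connectivity Threshold for Tasks in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter wants truthful reports of $m$ action-dependent belief statistics without distorting the subject's choice in a finite task. Under conditions on the task's adjacency graph, Chen, Wang, and Zhang (2026) show that this can be done \emph{robustly} exactly when the questions are jointly aligned with the task payoff. We remove the robustness requirement for tasks in general position. Suppose there are at least three actions, each uniquely optimal at some belief. If any $2m+3$ or fewer actions have affinely independent centered payoffs, then all incentivizable profiles of $m$ questions are jointly aligned if and only if the adjacency graph is $(m+2)$-connected. For $m\ge2$, the number $2m+3$ cannot be lowered. If the graph is only $2$-connected and any $3m+3$ or fewer actions are independent in this sense, the answers to every incentivizable profile can be recovered from $3m$ jointly aligned questions. The factor $3$ is optimal.
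\end{abstract}

\section{Introduction}

Many experiments ask subjects what they believe about a choice they have just made. Paying for accurate answers gives the subject a second reason to prefer one action to another, and so may change the choice under study. A profile of belief questions is \emph{incentivizable} if some payment scheme makes truthful answers strictly optimal and leaves the optimal actions unchanged. An experimenter who cannot find such a scheme would like to know whether one exists.

\citet{PS} (henceforth PS25) introduced this problem. For a single question, they characterize incentivizability in three classes of tasks, distinguished by the \emph{adjacency graph}, which joins two actions when they are the only optimal ones at some belief. \citet{CWZ} (henceforth CWZ26) study $m$ questions and a sufficient condition called \emph{joint alignment}. Their Theorem 1 says that, for a one-block graph satisfying two assumptions on its cycles, joint alignment is equivalent to \emph{robust} incentivizability. Robustness requires an entire affine family of perturbed profiles to be incentivizable. Their theorem therefore does not say whether the particular unaligned questions that an experimenter has in mind can be incentivized.

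This paper determines when robustness can be dropped for tasks in general position. Call a set of actions independent if their payoff vectors, after subtracting their means, are affinely independent. Throughout, each action is uniquely optimal at some belief.

Our main result, Theorem \ref{thm:main}, concerns tasks with at least three actions in which any $2m+3$ or fewer actions are independent. For such a task, \emph{joint alignment characterizes the incentivizable profiles of $m$ questions if and only if the adjacency graph is $(m+2)$-connected}. The questions may be redundant or degenerate, and the payments need not be continuous. The independence assumption holds for almost all payoffs once there are $2m+3$ states, and for $m\ge2$ the theorem is false with $2m+2$ in place of $2m+3$ (Proposition \ref{prop:sharp}). In a multiple-choice task with $n\ge3$ options, for instance, joint alignment is necessary exactly when $m\le n-3$.

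Our second result bounds what unaligned questions can achieve below this threshold. Suppose that the graph is $2$-connected, which is the one-block case, and that any $3m+3$ or fewer actions are independent. Then whatever can be learned from $m$ incentivizable questions can be learned from $3m$ jointly aligned ones (Theorem \ref{thm:three}). For each $m$ the bound is attained in a task that meets all the assumptions of Theorem 1 of CWZ26. We also extend the characterization to products of tasks that each meet the threshold (Theorem \ref{thm:product}), and we derive lower bounds on the number of questions needed to elicit a given statistic (Corollary \ref{cor:number}).

Without robustness we cannot perturb the questions, and the edge matrices used by CWZ26 need not be well defined. We instead attach to each action a subspace of dimension at most $m+1$. Joint alignment says that these subspaces share a common core. If they agree on one part of the graph only, then each triangle along the boundary of that part yields a linear relation supported on a few actions. A boundary with $m+2$ vertices yields more independent relations than the subspaces can hold.

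Section \ref{sec:model} sets up the model. Section \ref{sec:suff} restates joint alignment and gives a way to construct payments. Section \ref{sec:nec} proves the characterization. Section \ref{sec:general} treats one-block graphs, products, and supplemental questions. Section \ref{sec:lit} discusses related work.

\section{Belief Elicitation Problem}\label{sec:model}

We use the model of PS25 and CWZ26. A \emph{task} consists of a finite state space $\Theta$ with $n$ elements, a finite action set $A$, and payoff vectors $u(a)\in\R^\Theta$. Let $A(p)=\arg\max_a\E_pu(a)$ for $p\in\Delta(\Theta)$, and let $P_a=\{p:a\in A(p)\}$. As in PS25, we assume that every action is the unique optimum at some belief.

A \emph{profile of $m\ge1$ questions} assigns an $m\times n$ matrix $X(a)$ to each action. It is \emph{incentivizable} if there is $V:\R^m\times A\times\Theta\to[0,1]$ such that
\[
\arg\max_{(r,a)}\E_pV(r,a,\cdot)=\{(\E_pX(a),a):a\in A(p)\}\qquad\text{for all }p.
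\]
It is \emph{robustly incentivizable} if there are invertible matrices $\mu(a)$ such that $a\mapsto X(a)+\mu(a)t$ is incentivizable for every $m\times n$ matrix $t$.

\begin{definition}[Joint alignment, CWZ26]
$X$ is \emph{jointly aligned} with $u$ if there are $\lambda\in\R^m$, $d\in\R^{m\times n}$, invertible matrices $\Gamma(a)$, and vectors $\beta(a)\in\R^m$ such that
\[
X(a)=\Gamma(a)\big(\lambda u(a)+d\big)+\beta(a)\one\qquad\text{for all }a.
\]
Here $u(a)$ and the all-ones vector $\one$ are rows.
\end{definition}

Distinct actions $a,b$ are \emph{adjacent} if $A(p)=\{a,b\}$ for some $p$. The resulting graph $G$ on $A$ is connected (Lemma \ref{lem:conn}). Its \emph{connectivity} $\kappa$ is the least number of vertices whose removal disconnects it, with $\kappa=|A|-1$ if $G$ is complete. The graph is \emph{$j$-connected} if $\kappa\ge j$. When $|A|\ge3$, having one block is the same as being $2$-connected.

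Let $H\subset\R^\Theta$ be the space of vectors whose coordinates sum to zero, and let $\bar v$ be the orthogonal projection of $v$ on $H$. We call $\bar v$ the \emph{centered} vector. Put $L=H\oplus\R$, identify $H$ with $H\times\{0\}$, and define
\[
e_a=(\bar u(a),1)\in L,\qquad E_Z=\spn\{e_a:a\in Z\},\qquad D_Z=E_Z\cap H\qquad(Z\subseteq A).
\]
Thus $D_Z$ is spanned by the centered payoff differences within $Z$.

\begin{definition}[General position]
A set $Z$ of actions is \emph{independent} if the vectors $e_a$, $a\in Z$, are linearly independent. The task is in \emph{$j$-general position} if every set of at most $j$ actions is independent.
\end{definition}

Since $\dim L=n$, almost every $u$ is in $j$-general position when $n\ge\min\{j,|A|\}$. In the multiple-choice (MCQ) task, where $A=\Theta$ and $u(a,\theta)=\one\{a=\theta\}$, the whole set $A$ is independent and $G$ is complete.

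\section{Joint Alignment and Sufficiency}\label{sec:suff}

\subsection{Joint Alignment as a Common Subspace}

For a subspace $S$ and a vector $e$, write $S+e$ for the subspace $S+\R e$. Given $X$, let $W_a\subseteq H$ be the span of the centered rows of $X(a)$, and let
\[
U_a=W_a+e_a .
\]
Then $\dim U_a\le m+1$ and $W_a=U_a\cap H$. We say that a subspace $S$ \emph{fits} the action $a$ if $U_a=S+e_a$. We use the same term for any family of subspaces $U_a\ni e_a$.

\begin{lemma}\label{lem:fit}
\begin{enumerate}
\item[(i)] Let $Z$ be a nonempty set of actions with $\dim U_a\le m+1$ for $a\in Z$. If some subspace fits every action in $Z$, then some subspace of dimension at most $m$ does.
\item[(ii)] $X$ is jointly aligned with $u$ if and only if some subspace fits every action.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A fitting subspace $S$ of dimension greater than $m$ equals $U_a$ for every $a\in Z$. Any hyperplane of $S$ that contains none of the finitely many nonzero vectors $e_a$ then fits as well.

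(ii) Let $S$ be spanned by vectors $(\bar d_j,-\lambda_j)$, $j=1,\dots,m$. Adding $\lambda_je_a$ to the $j$th vector shows that
\begin{equation}\label{eq:fit}
S+e_a=\spn\{\lambda_j\bar u(a)+\bar d_j:1\le j\le m\}+e_a .
\end{equation}
So $S$ fits $a$ exactly when $\bar X(a)$ and $\lambda\bar u(a)+\bar d$ have the same row space. Two $m\times n$ matrices have the same row space exactly when they differ by an invertible left factor. Together with (i), this proves the claim.
\end{proof}

If any subspace fits every action, then so does $\bigcap_aU_a$. Joint alignment can therefore be checked by Gaussian elimination.

\subsection{Incentivization by Gluing}

The next lemma is the source of all payment schemes in this paper. Its proof is in Appendix \ref{app:proofs}.

\begin{lemma}[Gluing]\label{lem:glue}
For each $a$, let $\varphi_a$ map $\Theta$ into a Euclidean space, with centered coordinates that span $W_a$. Let $g_a$ be a real-valued strictly convex function on that space, and put $F_a(p)=g_a(\E_p\varphi_a)$. If $F_a(p)=F_b(p)$ whenever $A(p)=\{a,b\}$, then $X$ is incentivizable.
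\end{lemma}

Taking $\varphi_a=\lambda u(a)+d$ and $g_a=|\cdot|^2$ recovers the result of CWZ26 that jointly aligned profiles are incentivizable. As they note, such profiles are robustly incentivizable too, with $\mu=\Gamma$.

\subsection{Examples}

Lemma \ref{lem:glue} asks only that the values $F_a$ agree at ties. The rescaled answers themselves need not agree, and this leaves room for unaligned questions.

\begin{example}[The options not chosen]
In an MCQ task with three options, ask a subject who chose $a$ for the difference between the probabilities of the other two options. Let $F_a$ be the square of this difference. If $p(a)=p(b)$ and $c$ is the third option, then $(p(b)-p(c))^2=(p(a)-p(c))^2$. So the question is incentivizable. The three planes $U_a=\spn\{e_a,e_b-e_c\}$ meet only in $0$, so it is not aligned.
\end{example}

\begin{example}[Two binary tasks]\label{ex:binary}
Let $A=\Theta=\{-1,1\}^2$ and $u(a,\theta)=a_1\theta_1+a_2\theta_2$. Ask for the mean of $\theta_1-\theta_2$ after $a=(1,1)$, and for the mean of $\theta_1+\theta_2$ otherwise. At any tie, $\E_p\theta_1=0$ or $\E_p\theta_2=0$. The squared answers then agree, so the question is incentivizable.

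It is not aligned with any weighted sum of the two task payoffs. Such an alignment would make $\bar X(a)$ a nonzero multiple of $s(a_1)\theta_1+s'(a_2)\theta_2$ for some functions $s,s'$. But the ratio $s(a_1)/s'(a_2)$ cannot be $1$ at three action profiles and $-1$ at the fourth.
\end{example}

\section{Joint Alignment: Necessity}\label{sec:nec}

\subsection{Adjacency and Compatibility}

Call two actions $a,b$ \emph{compatible} if $U_a+e_b=U_b+e_a$. The following is the Adjacency Lemma of PS25 and CWZ26 in our notation. Appendix \ref{app:proofs} contains a proof for completeness.

\begin{lemma}[Adjacency Lemma]\label{lem:adj}
If $X$ is incentivizable, then adjacent actions $a,b$ satisfy
\[
W_a+(e_a-e_b)=W_b+(e_a-e_b).
\]
In particular, they are compatible.
\end{lemma}

This is the only consequence of incentivizability that we use. Define a \emph{system} to be a family of subspaces $U_a\ni e_a$, in any finite-dimensional space containing $E_A$, for which adjacent actions are compatible. If $(U_a)$ is a system and $M$ is a fixed subspace, then $(U_a+M)$ is also a system.

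\begin{lemma}\label{lem:local}
The following hold in any system.
\begin{enumerate}
\item[(i)] If $a,b$ are compatible, then $U_a\cap U_b$ fits both. Conversely, two actions fitted by the same subspace are compatible.
\item[(ii)] If $a,b,b'$ are pairwise compatible and $e_b,e_{b'}$ are linearly independent modulo $U_a$, then $U_a\cap U_b=U_a\cap U_{b'}$.
\item[(iii)] If $S$ fits $b$ and $b'$ but not $c$, and $c$ is compatible with both $b$ and $b'$, then $e_{b'}\in S+e_b+e_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Any $w\in U_b$ has the form $w'+\gamma e_b$ with $w'\in U_a$. Since $e_b\in U_b$, we have $w'\in U_a\cap U_b$. So $U_a\cap U_b$ fits $b$, and by symmetry it fits $a$. If $S$ fits $a$ and $b$, then both $U_a+e_b$ and $U_b+e_a$ equal $S+e_a+e_b$.

(ii) We have $e_{b'}\notin U_a+e_b=U_a+U_b$. Hence $U_a\cap(U_b+e_{b'})=U_a\cap U_b$. Likewise $U_a\cap(U_{b'}+e_b)=U_a\cap U_{b'}$. The left sides are equal because $b$ and $b'$ are compatible.

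(iii) Compatibility gives
\[
U_c+e_b=S+e_c+e_b,\qquad U_c+e_{b'}=S+e_c+e_{b'} .
\]
Suppose that $e_{b'}\notin S+e_b+e_c$. Then the two right sides intersect in $S+e_c$, so $U_c\subseteq S+e_c$. As $e_{b'}\notin S+e_c$, intersecting the second equation with $S+e_c$ yields $U_c=S+e_c$. Thus $S$ fits $c$, a contradiction.
\end{proof}

\subsection{Complete Graph}

\begin{lemma}\label{lem:complete}
Suppose that all pairs of actions in a system are compatible, and that $e_b,e_{b'}$ are linearly independent modulo $U_a$ for some $a,b,b'$. Then some subspace fits every action.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:local}(i) and (ii), $S=U_a\cap U_b$ fits $a$, $b$, and $b'$. Suppose it does not fit $c$. Apply Lemma \ref{lem:local}(iii) to the pairs $(a,b)$ and $(a,b')$. Both $e_b$ and $e_{b'}$ then lie in $S+e_a+e_c=U_a+e_c$, contrary to their independence modulo $U_a$.
\end{proof}

For complete graphs, a single rank condition takes the place of general position.

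\begin{proposition}\label{prop:complete}
If $G$ is complete and $\dim D_A\ge m+2$, then a profile of $m$ questions is incentivizable if and only if it is jointly aligned with $u$.
\end{proposition}

\begin{proof}
Only necessity remains to be shown. We have $\dim E_A\ge m+3$ and $\dim U_a\le m+1$, so two of the vectors $e_b$ are independent modulo $U_a$. Apply Lemmas \ref{lem:adj}, \ref{lem:complete}, and \ref{lem:fit}.
\end{proof}

\subsection{Highly Connected Graph}

We now show that high connectivity forces nonadjacent actions to be compatible. We need one fact about adjacency graphs, proved in Appendix \ref{app:graph}. For $C\subseteq A$, let $\partial C$ be the set of actions outside $C$ that have a neighbor in $C$. An action $c\in C$ \emph{bridges} $b,b'\in\partial C$ if $\{b,b',c\}$ is a triangle of $G$.

\begin{lemma}[Connected boundaries]\label{lem:boundary}
Let the task be in $4$-general position. Let $B$ be a nonempty proper subset of $A$ that induces a connected subgraph, and let $C$ be a component of $G-B$. Then the graph on $\partial C$ whose edges are the bridged pairs is connected.
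\end{lemma}

\begin{proposition}\label{prop:core}
Let $k\ge0$. Suppose that the task is in $\max\{4,2k+3\}$-general position and that $G$ is $(k+2)$-connected. If a system satisfies
\begin{equation}\label{eq:overlap}
\dim(U_x\cap E_Z)\le k+1\qquad\text{whenever }x\in Z\subseteq A\text{ and }|Z|\le2k+3,
\end{equation}
then some subspace fits every action.
\end{proposition}

\begin{proof}
Fix an action $a$. We first show that every action is compatible with $a$.

Consider the subgraph induced by the actions compatible with $a$, and let $B$ be its component containing $a$. Then $B$ contains every neighbor of $a$. Suppose that $B\ne A$, and let $C$ be a component of $G-B$. An action in $C$ with a neighbor in $B$ is not compatible with $a$, since otherwise it would belong to $B$.

The set $\partial C\subseteq B$ does not contain $a$ and separates $a$ from $C$. Hence $|\partial C|\ge k+2$. By Lemma \ref{lem:boundary}, there is a tree on $k+2$ vertices of $\partial C$ whose edges are bridged pairs. We will number its vertices $b_0,\dots,b_{k+1}$ so that each $b_j$ with $j\ge1$ has a tree neighbor $b_{\pi(j)}$ with $\pi(j)<j$. Any edge of the tree, in either order, can serve as $(b_0,b_1)$. Let $c_j\in C$ bridge $b_j$ and $b_{\pi(j)}$.

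In each of the two cases below we find vectors of the form
\begin{equation}\label{eq:w}
w_j=e_{b_j}+\alpha_je_{b_{\pi(j)}}+\gamma_je_{c_j},\qquad j=1,\dots,k+1.
\end{equation}
The actions $c_j$ need not be distinct, but none of them lies in $B$. If the actions involved form an independent set, then every nontrivial combination of the $w_j$ has a nonzero coefficient on some $e_{b_j}$ with $j\ge1$: take the largest $j$ that occurs in the combination.

\emph{Case 1: for some tree edge $bb'$, the vectors $e_b,e_{b'}$ are dependent modulo $U_a$.}
Number the tree so that this edge is $b_0b_1$ and $e_{b_1}\in U_a+e_{b_0}$. This gives $w_1\in U_a$ with $\gamma_1=0$. In the system $(U_x+e_a)_{x\in A}$, the subspace $U_a$ fits exactly the actions that are compatible with $a$ in the original system. It therefore fits every $b_j$ and no $c_j$. Lemma \ref{lem:local}(iii), applied to this system, gives $w_j\in U_a$ for $j\ge2$.

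The set $Z=\{a,b_0,\dots,b_{k+1},c_2,\dots,c_{k+1}\}$ has at most $2k+3$ elements, so it is independent. Hence $e_a,w_1,\dots,w_{k+1}$ are $k+2$ independent vectors in $U_a\cap E_Z$. This contradicts \eqref{eq:overlap}.

\emph{Case 2: for every tree edge $bb'$, the vectors $e_b,e_{b'}$ are independent modulo $U_a$.}
The ends of a tree edge are adjacent and lie in $B$, so they are compatible with each other and with $a$. By Lemma \ref{lem:local}(ii), $S=U_a\cap U_{b_j}$ does not depend on $j$. By Lemma \ref{lem:local}(i), $S$ fits $a$ and every $b_j$. It fits no $c_j$, because $c_j$ is not compatible with $a$. Lemma \ref{lem:local}(iii) gives $w_j\in S\subseteq U_{b_0}$ for all $j\ge1$.

The set $Z=\{b_0,\dots,b_{k+1},c_1,\dots,c_{k+1}\}$ has at most $2k+3$ elements. Hence $e_{b_0},w_1,\dots,w_{k+1}$ are $k+2$ independent vectors in $U_{b_0}\cap E_Z$. This again contradicts \eqref{eq:overlap}.

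So $B=A$. As $a$ was arbitrary, all pairs of actions are compatible. Finally, $(k+2)$-connectivity implies $|A|\ge k+3$. Take a set $Z\ni a$ of $k+3$ actions. It is independent, so by \eqref{eq:overlap} two of its vectors are independent modulo $U_a$. Lemma \ref{lem:complete} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $|A|\ge3$, and let the task be in $(2m+3)$-general position. The following are equivalent.
\begin{enumerate}
\item[(i)] The adjacency graph is $(m+2)$-connected.
\item[(ii)] Every incentivizable profile of $m$ questions is jointly aligned with $u$.
\end{enumerate}
When they hold, incentivizability, robust incentivizability, and joint alignment coincide for profiles of $m$ questions.
\end{theorem}

\begin{proof}
Suppose (i) holds and $X$ is incentivizable. By Lemma \ref{lem:adj}, $(U_a)$ is a system. It satisfies \eqref{eq:overlap} with $k=m$ because $\dim U_a\le m+1$. Proposition \ref{prop:core} and Lemma \ref{lem:fit} give (ii). The last sentence follows because joint alignment implies robust incentivizability, which implies incentivizability.

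Now suppose that $\kappa\le m+1$. We construct maps $\varphi_c$ that satisfy Lemma \ref{lem:glue}, with $\dim W_c\le m$, such that no subspace fits every action. Any $m$ rows spanning $W_c$ then define a profile that violates (ii).

For a set $Z$ of actions and $v\in\R^Z$ with positive coordinates, define on $\R^Z$
\[
\sigma_v(x)=x-\Big(\min_{z\in Z}\frac{x_z}{v_z}\Big)v,\qquad g_v(x)=|\sigma_v(x)|^2 .
\]
Each coordinate of $\sigma_v$ is nonnegative and convex, and $\sigma_v(x)=\sigma_v(x')$ exactly when $x-x'\in\R v$. For distinct $x,x'\in v^\perp$ and $0<s<1$, it follows that
\[
g_v(sx+(1-s)x')\le|s\sigma_v(x)+(1-s)\sigma_v(x')|^2<sg_v(x)+(1-s)g_v(x').
\]
So $g_v$ is constant along $v$ and strictly convex on $v^\perp$. Moreover,
\begin{equation}\label{eq:orthant}
g_v(x)=|x|^2\quad\text{if $x\ge0$ and some coordinate of $x$ is zero.}
\end{equation}

For an action $c$, put $x^c=(u(c)-u(z))_{z\in Z}$. The vector $\E_px^c$ is nonnegative and is the same for all $c\in A(p)$. Say that $c$ \emph{uses $(Z,v)$} if $\varphi_c$ is the orthogonal projection of $x^c$ on $v^\perp$ and $g_c=g_v$. In that case
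\[
F_c(p)=g_v(\E_px^c),\qquad U_c=S_v+e_c,\qquad\text{where }S_v=\Big\{\sum_{z\in Z}\alpha_ze_z:\alpha\cdot v=0\Big\},
\]
and $\dim W_c\le|Z|-1$.

\emph{$G$ is complete.} Then $3\le|A|\le m+2$, so $A$ is independent. Let each $c$ use $(A\setminus\{c\},\one)$. If $A(p)=\{c,c'\}$, then \eqref{eq:orthant} gives $F_c(p)=\sum_{z\in A}(\E_p[u(c)-u(z)])^2=F_{c'}(p)$. Here
\[
U_c=\Big\{\sum_{z\in A}\alpha_ze_z:\sum_{z\ne c}\alpha_z=0\Big\}.
\]
These subspaces have dimension $|A|-1\ge2$ and intersect in $\{0\}$. So no subspace fits every action.

\emph{$G$ is not complete and $\kappa\ge2$.} Take a separating set $Z$ of size $\kappa$. Split $A\setminus Z$ into nonempty sets $A_1,A_2$ with no edges between them. Choose positive vectors $v^1,v^2\in\R^Z$ that are not proportional, and let the actions in $A_i$ use $(Z,v^i)$. For $z\in Z$, let $\varphi_z=x^z$ and $g_z=|\cdot|^2$, so that $U_z=E_Z$. Every $W_c$ has dimension at most $\kappa-1\le m$.

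The values agree along edges within $A_1$, $A_2$, or $Z$. They agree along edges from $A_i$ to $Z$ by \eqref{eq:orthant}. For $c\in A_i$, general position gives $U_c\cap E_Z=S_{v^i}$. A subspace that fits every action must therefore lie in $S_{v^1}\cap S_{v^2}$, which has dimension $\kappa-2$. It cannot fit $z\in Z$, since $\dim U_z=\kappa$.

\emph{$G$ is not complete and $\kappa=1$.} Let $z$ be a cut-vertex and define $A_1,A_2$ as before. Let $\varphi_c=u(c)-u(z)$ on $A_1$ and $\varphi_c=0$ elsewhere, with $g_c(r)=r^2$. The values agree along every edge. A subspace that fits $z$ and some $c'\in A_2$ lies in $\R e_z\cap\R e_{c'}=\{0\}$. It does not fit any $c\in A_1$, since $\dim U_c=2$.
\end{proof}

For the MCQ task, $\kappa=n-1$, which gives the threshold $m\le n-3$ stated in the introduction. The unaligned profile at $m=n-2$ asks for the probability differences among the options not chosen.

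The degree of general position in Theorem \ref{thm:main} is also sharp when there are several questions. The construction is in Appendix \ref{app:proofs}.

\begin{proposition}\label{prop:sharp}
For every $m\ge2$, there is a task in $(2m+2)$-general position with an $(m+2)$-connected adjacency graph in which some incentivizable profile of $m$ questions is not jointly aligned.
\end{proposition}

For a particular profile, less connectivity may suffice. Only the combinations of questions that reproduce payoff differences need to be counted.

\begin{corollary}\label{cor:overlap}
Let $k\ge0$, let the task be in $\max\{4,2k+3\}$-general position, and let $G$ be $(k+2)$-connected. Let $X$ have any number of questions, and suppose that $\dim(W_a\cap D_Z)\le k$ whenever $a\in Z$ and $|Z|\le2k+3$. Then $X$ is incentivizable if and only if it is jointly aligned with $u$.
\end{corollary}

\begin{proof}
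For $a\in Z$ we have $U_a\cap E_Z=(W_a\cap D_Z)+e_a$, so \eqref{eq:overlap} holds. Apply Lemma \ref{lem:adj}, Proposition \ref{prop:core}, and Lemma \ref{lem:fit}.
\end{proof}

With $k=0$, the corollary covers every $2$-connected task in $4$-general position. It replaces robustness by a rank condition on the questions actually asked.

\section{More General Cases}\label{sec:general}

\subsection{One-Block Graph}

We now allow arbitrary questions on a graph that is only $2$-connected. Say that a profile $X'$ \emph{reveals} $X$ if $W_a\subseteq W'_a$ for every $a$. Equivalently, after each action the truthful answers to $X$ are an affine function of the truthful answers to $X'$.

By \eqref{eq:fit}, some jointly aligned profile of $j$ questions reveals $X$ if and only if there is a subspace $M\subseteq L$ with $\dim M\le j$ and
\begin{equation}\label{eq:cover}
U_x\subseteq M+e_x
\end{equation}
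for every action $x$.

\begin{theorem}\label{thm:three}
Let $m\ge1$.
\begin{enumerate}
\item[(i)] Suppose that the task is in $(3m+3)$-general position and $G$ is $2$-connected. Then every incentivizable profile of $m$ questions is revealed by a jointly aligned profile of $3m$ questions.
\item[(ii)] There is a task with $|A|=|\Theta|=6m$, with $A$ independent and $G$ $2$-connected, and a single question $Y$ with the following property. An incentivizable profile of $m$ questions reveals $Y$, but no jointly aligned profile of fewer than $3m$ questions does.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) here and (ii) in Appendix \ref{app:proofs}. Fix an edge $aa'$. By Lemmas \ref{lem:adj}, \ref{lem:local}(i), and \ref{lem:fit}(i), some subspace $S$ with $\dim S\le m$ fits $a$ and $a'$. Starting from $Z_0=\emptyset$, we build sets of actions $Z_t$ with
\begin{equation}\label{eq:invariant}
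|Z_t|\le3t,\qquad\dim(S\cap E_{Z_t})\ge t.
\end{equation}
The second inequality forces $t\le m$.

Given $Z_t$, put $M=S+E_{Z_t}$. If \eqref{eq:cover} holds for every action, we stop. In that case $\dim M\le m+3t-t\le3m$, as required.

Otherwise, consider the subgraph induced by the actions that satisfy \eqref{eq:cover}, and let $B$ be its component containing $a$ and $a'$. Let $C$ be a component of $G-B$. Since $|B|\ge2$ and $G$ has no cut-vertex, $|\partial C|\ge2$. By Lemma \ref{lem:boundary}, some $c\in C$ bridges two actions $b,b'\in B$. This $c$ violates \eqref{eq:cover}.

In the system $(U_x+M)$, the subspace $M$ fits exactly the actions that satisfy \eqref{eq:cover}. Lemma \ref{lem:local}(iii) gives $e_{b'}\in M+e_b+e_c$. Hence $S$ contains a vector
\[
w=e_{b'}+\alpha e_b+\gamma e_c+y,\qquad y\in E_{Z_t}.
\]
Also $b'\notin Z_t$, since otherwise $U_c\subseteq U_{b'}+e_c\subseteq M+e_c$.

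Let $Z_{t+1}=Z_t\cup\{b,b',c\}$. This set has at most $3t+3\le3m+3$ elements, so it is independent. Therefore $w$ lies in $E_{Z_{t+1}}$ but not in $E_{Z_t}$, and \eqref{eq:invariant} holds at $t+1$. As $t$ cannot exceed $m$, the construction stops.
\end{proof}

The graph constructed for part (ii) has a cycle basis of triangles, and $3\le|\Theta|-m$. So the task satisfies both assumptions of Theorem 1 of CWZ26. Robustness cannot simply be deleted from that theorem, for any $m$.

\subsection{Product Graph}

Consider tasks $(\Theta_i,A_i,u_i)$, $i=1,\dots,I$, with adjacency graphs $G_i$. Their product has $\Theta=\prod_i\Theta_i$, $A=\prod_iA_i$, and $u(a,\theta)=\sum_iu_i(a_i,\theta_i)$. Following CWZ26, $X$ is \emph{taskwise jointly aligned} if
\[
X(a)=\Gamma(a)\Big(\sum_i\lambda_iu_i(a_i)+d\Big)+\beta(a)\one
\]
for some vectors $\lambda_i\in\R^m$, with $d$, $\Gamma$, and $\beta$ as before.

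\begin{theorem}\label{thm:product}
Suppose that each task $i$ satisfies one of two conditions: it is in $(2m+3)$-general position and $G_i$ is $(m+2)$-connected, or $G_i$ is complete and $\dim D_{A_i}\ge m+2$. Then a profile of $m$ questions for the product is incentivizable if and only if it is taskwise jointly aligned.
\end{theorem}

The proof, in Appendix \ref{app:proofs}, removes one task at a time. The number of tasks is unrestricted. Example \ref{ex:binary} shows that the conclusion fails for two binary tasks.

\subsection{The Number of Supplemental Questions}

Let $Y$ be a single question with $\bar Y(a)\ne0$ for some $a$. Let $N(Y)$ be the least number of questions in an incentivizable profile that reveals $Y$. If no $Y(a)$ is constant, an invertible affine relabeling of the reports makes $Y$ the first question. Then $N(Y)$ is the least $m$ for which $Y$ is $m$-incentivizable in the sense of CWZ26. Define
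\[
r(Y)=\min_{\gamma\in\R^A}\ \dim\spn\{\bar Y(a)+\gamma_ae_a:a\in A\}.
\]
By \eqref{eq:cover}, $r(Y)$ is the least number of questions in a jointly aligned profile that reveals $Y$. Thus $N(Y)\le r(Y)$.

\begin{corollary}\label{cor:number}
Write $r=r(Y)$.
\begin{enumerate}
\item[(i)] If the task is in $(2r+1)$-general position and $G$ is $(r+1)$-connected, then $N(Y)=r$.
\item[(ii)] If the task is in $(r+2)$-general position and $G$ is $2$-connected, then $N(Y)\ge r/3$. For every positive multiple $r$ of $3$, equality holds for some such task and question.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $m=N(Y)$. In (i), if $m\le r-1$, then Theorem \ref{thm:main} applies and gives $r\le m$, a contradiction. In (ii), if $3m\le r-1$, then Theorem \ref{thm:three}(i) applies and gives $r\le3m$, a contradiction. In the task of Theorem \ref{thm:three}(ii) with parameter $j$, we have $3j\le r(Y)\le3N(Y)\le3j$.
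\end{proof}

\begin{example}[MCQ]
Let there be $n\ge4$ options. The isomorphism $(v,s)\mapsto v+(s/n)\one$ from $L$ to $\R^n$ sends the $e_a$ to the unit vectors. So $r(Y)$ is the least rank that the matrix $\bar Y$ can be given by changing its diagonal, and $r(Y)\le n-1$. By Theorem \ref{thm:main},
\[
\min\{r(Y),n-2\}\le N(Y)\le r(Y).
\]
The off-diagonal entries of $\bar Y$ are $n^2-n$ free parameters, while the matrices of rank at most $j$ form a variety of dimension $n^2-(n-j)^2$. For almost every $Y$, therefore, $r(Y)\ge n-\sqrt n$, and so $N(Y)\ge n-\sqrt n$. A typical statistic needs nearly as many questions as the entire belief, even when robustness is not required.
\end{example}

\subsection{Comparison with PS25 and CWZ26}

PS25 prove necessity without robustness for a single question, using assumptions on the richness of cycles, and they discuss how their methods extend to several questions. The case $m=1$ of Theorem \ref{thm:main} overlaps with their results. Their theorem for complete graphs assumes that there are at least four actions and that any four are independent. Proposition \ref{prop:complete} needs only one independent set of four actions when $m=1$, and it has a counterpart for every $m$.

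As CWZ26 point out, PS25 leave products of two tasks open. CWZ26 treat them under robustness. For one question and without robustness, Theorem \ref{thm:product} shows that taskwise alignment is necessary for two MCQ tasks with at least four options each. Example \ref{ex:binary} shows that it is not necessary for two binary tasks.

Relative to Theorem 1 of CWZ26, we assume less about the questions and more about the task. Their robust characterization covers some tasks that are not in general position, and our results do not replace it there. The converse in Theorem \ref{thm:main} shows that our connectivity assumption is needed once robustness is dropped. Proposition \ref{prop:sharp} shows the same for the number $2m+3$ when $m\ge2$. We do not know whether $4$-general position suffices when $m=1$, or what the best bound in Theorem \ref{thm:three} is when $2<\kappa<m+2$.

\section{Related Literature}\label{sec:lit}

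Several of our tools have earlier sources. Lemma \ref{lem:glue} uses the construction of scoring rules from convex functions in \citet{Savage}; see \citet{FK} for a general treatment. The estimate in its proof is an elementary case of the error bound of \citet{Hoffman}. Keeping the belief payment small relative to the task payment is a device that PS25 use for product problems. The Adjacency Lemma rests on the convexity of the set of beliefs at which a report is optimal, as in \citet{LPS}.

Lemma \ref{lem:complete} is a variant of a classical fact: subspaces of equal dimension that meet pairwise in codimension one either share a hyperplane or lie in a space of one more dimension \citep[Section 9.3]{BCN}. Propagating a linear constraint along chains of triangles goes back at least to the work of \citet{Shephard} on indecomposable polytopes; see \citet{PP} for recent developments. PS25 and CWZ26 likewise propagate alignment along cycles. The step added here is the count of relations along a boundary, which handles the triangles across which alignment fails to propagate.

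\begin{thebibliography}{9}

\bibitem[Brouwer et~al.(1989)]{BCN}
Brouwer, A. E., A. M. Cohen, and A. Neumaier (1989): \emph{Distance-Regular Graphs}. Springer.

\bibitem[Chen, Wang, and Zhang(2026)]{CWZ}
Chen, Y.-C., R. Wang, and X. Zhang (2026): ``How to Ask for Belief Statistics without Distortion?'' arXiv preprint, February 2026.

\bibitem[Frongillo and Kash(2012)]{FK}
Frongillo, R. M., and I. A. Kash (2012): ``General Truthfulness Characterizations via Convex Analysis,'' arXiv:1211.3043.

\bibitem[Hoffman(1952)]{Hoffman}
Hoffman, A. J. (1952): ``On Approximate Solutions of Systems of Linear Inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, 49, 263--265.

\bibitem[Lambert et~al.(2008)]{LPS}
Lambert, N. S., D. M. Pennock, and Y. Shoham (2008): ``Eliciting Properties of Probability Distributions,'' \emph{Proceedings of the 9th ACM Conference on Electronic Commerce}, 129--138.

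\bibitem[Padrol and Poullot(2025)]{PP}
Padrol, A., and G. Poullot (2025): ``The Graph of Implicit Edge Dependencies for Indecomposability and Beyond,'' arXiv:2512.05307.

\bibitem[P\k{e}ski and Stewart(2025)]{PS}
P\k{e}ski, M., and C. Stewart (2025): ``Nondistortionary Belief Elicitation,'' arXiv:2506.12167, revised April 2026.

\bibitem[Savage(1971)]{Savage}
Savage, L. J. (1971): ``Elicitation of Personal Probabilities and Expectations,'' \emph{Journal of the American Statistical Association}, 66, 783--801.

\bibitem[Shephard(1963)]{Shephard}
Shephard, G. C. (1963): ``Decomposable Convex Polyhedra,'' \emph{Mathematika}, 10, 89--95.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:glue}]
If $a,b$ are adjacent, the beliefs with $A(p)=\{a,b\}$ are dense in $P_a\cap P_b$, because any belief in $P_a\cap P_b$ can be mixed with one of them. By continuity, $F_a=F_b$ on $P_a\cap P_b$. By Lemma \ref{lem:conn}, $F_a(p)$ is then the same for all $a\in A(p)$. Call this value $F(p)$.

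Let $\Lambda$ be a common Lipschitz constant of the $F_a$ on $\Delta(\Theta)$ in the $\ell^1$ norm. It is also a Lipschitz constant of $F$, since every segment is a finite union of closed subsegments that each lie in one set $P_a$.

Choose $\eta>0$ and beliefs $q_a$ at which $a$ beats every other action by at least $\eta$. Given $p$ and $a$, let $R=\max_b\E_pu(b)-\E_pu(a)$. The belief $p'=(\eta p+Rq_a)/(\eta+R)$ lies in $P_a$ and satisfies $\|p-p'\|_1\le2R/\eta$. Since $F_a(p')=F(p')$, we obtain
\[
F_a(p)-F(p)\le4\Lambda R/\eta .
\]
For $K>4\Lambda/\eta$, the maximizers of $a\mapsto F_a(p)+K\E_pu(a)$ are therefore exactly the actions in $A(p)$.

Call a report $r$ feasible after $a$ if $r=\E_qX(a)$ for some belief $q$. The centered coordinates of $X(a)$ and $\varphi_a$ span the same space. So $v=\E_q\varphi_a$ depends only on $r$, and distinct feasible reports give distinct $v$. Choose a subgradient $\xi$ of $g_a$ at $v$ and set
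\[
V(r,a,\theta)=g_a(v)+\xi\cdot(\varphi_a(\theta)-v)+Ku(a,\theta).
\]
These payments are bounded because $v$ ranges over a compact set. Give infeasible reports a constant payment strictly below all of them. By strict convexity, the unique best report after $a$ is $\E_pX(a)$, and it yields $F_a(p)+K\E_pu(a)$. A positive affine transformation puts $V$ in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:adj}]
The vector $u(a)-u(b)$ takes both signs, so its expectation is zero at some belief with full support. Mixing a little of this belief into one that witnesses adjacency gives a full-support belief $p$ with $A(p)=\{a,b\}$.

Let $T=\{z\in H:(u(a)-u(b))\cdot z=0\}$, and take $z\in T$ with $X(a)z=0$. Scale $z$ so that $p\pm z$ are beliefs with $A(p\pm z)=\{a,b\}$. The pair $(\E_pX(a),a)$ is optimal at $p$ and at both $p\pm z$. So the maximal expected payment at $p$ is the average of those at $p\pm z$. The pair $(\E_pX(b),b)$ attains the maximum at $p$, and hence must attain it at both $p\pm z$. Incentivizability then gives $X(b)z=0$.

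By symmetry, $X(a)$ and $X(b)$ have the same kernel in $T$. Taking orthogonal complements in $H$ gives $W_a+(e_a-e_b)=W_b+(e_a-e_b)$. Adding $\R e_a$ to both sides gives $U_a+e_b=U_b+e_a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\emph{A convex function.} Let $\Pi=\{v\in\R^{\{0,\dots,m\}}:\sum_iv_i=0\}$, which has dimension $m$. Fix $f\in\Pi$ with $|f_i|>1$ for all $i$. Let $P$ be the orthogonal projection of $\Pi$ on $\Pi\cap f^\perp$. Since $m\ge2$, we can pick distinct points $w^0,\dots,w^m$ in its range. Put $\tau^i=w^i-(w^i_i/f_i)f$, so that $\tau^i_i=0$ and $P\tau^i=w^i$. Define
\[
\rho_i(v)=\max\Big\{\frac{v_i}{f_i-1},\frac{-v_i}{f_i+1}\Big\},\qquad
q_i(v)=2w^i\cdot Pv-|w^i|^2+\varepsilon\big(|Pv|^2+\rho_i(v)^2\big).
\]
The two slopes in $\rho_i$ have opposite signs, so $\rho_i^2$ is a strictly convex function of $v_i$. The map $v\mapsto(Pv,v_i)$ is injective on $\Pi$. Hence each $q_i$ is strictly convex for $\varepsilon>0$, and so is $g=\max_iq_i$. For $j\ne i$,
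\[
q_i(\tau^i)-q_j(\tau^i)=|w^i-w^j|^2-\varepsilon\rho_j(\tau^i)^2 .
\]
Fix $\varepsilon$ small enough that $g=q_i$ in a neighborhood of $\tau^i$ for every $i$.

\emph{The task.} The actions are $h,b_0,\dots,b_m,c_0,\dots,c_m$. Let $u(h)=0$, and write $y_i=u(b_i)$, $z_i=u(c_i)$, and $t_i=y_i-2z_i$. We describe each state by its payoff vector $(y,z)$, always chosen in the hyperplane where $t\in\Pi$.

Let $G_0$ be the graph made of a clique on the $b_i$, a clique on the $c_i$, and the edges $b_ic_i$. Let $0<\delta<1/2$. For each set $Q$ that is empty, a vertex of $G_0$, or an edge of $G_0$, include a state $\theta_Q$ in which the actions in $Q$ pay $\delta$ and the other vertices of $G_0$ pay at most $-1$. Such a state exists: some index $j$ has $b_j,c_j\notin Q$, and $t_j$ can take any real value with $y_j,z_j\le-1$. For $Q=\{b_i,c_i\}$, every $t_j$ with $j\ne i$ is free in this way, and we choose $t(\theta_Q)=\tau^i-(\delta/f_i)f$.

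Add finitely many states in which all vertices of $G_0$ pay at most $-1$, so that the states affinely span the hyperplane. All payoffs can be chosen to stay bounded as $\delta\to0$. By the spanning property, the only linear relation among the $e_a$, up to scale, is
\begin{equation}\label{eq:circuit}
(m+1)e_h+\sum_i(e_{b_i}-2e_{c_i})=0 .
\end{equation}
It involves all $2m+3$ actions, so the task is in $(2m+2)$-general position.

An action other than $h$ can be optimal only if the states in which it pays $\delta$ have probability at least $1/(1+\delta)\ge1-\delta$. Two such actions can therefore be optimal together only if they form an edge $Q$ of $G_0$ and $p(\theta_Q)\ge1-2\delta$. Conversely, at the point mass on $\theta_Q$ the optimal set is $Q$, or $\{h\}$ if $Q$ is empty. Mixing $\theta_{\{x\}}$ with $\theta_\emptyset$ shows that every vertex $x$ of $G_0$ is adjacent to $h$. So $G$ is $G_0$ together with a vertex $h$ joined to all others.

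Remove at most $m+1$ vertices from $G$. If $h$ remains, the graph stays connected. Otherwise one of the $m+1$ edges $b_ic_i$ remains, and it connects what is left of the two cliques. Thus $G$ is $(m+2)$-connected.

\emph{The questions.} Define $\Pi$-valued maps
\[
\varphi_h=t,\qquad\varphi_{b_i}=t+y_if,\qquad\varphi_{c_i}=t-z_if,
\]
and let $X(a)$ list the coordinates of $\varphi_a$ in a basis of $\Pi$. Use $g_a=g$ for all $a$. Along every edge other than the $b_ic_i$, the two vectors $\E_p\varphi$ coincide at ties.

If $A(p)=\{b_i,c_i\}$, then $\E_py_i=\E_pz_i=s$ for some $s\in[0,\delta]$. Both $\E_p\varphi_{b_i}$ and $\E_p\varphi_{c_i}$ are within $O(\delta)$ of $\tau^i$, so $g=q_i$ at both when $\delta$ is small. They have the same image under $P$. Their $i$th coordinates are $(f_i-1)s$ and $-(f_i+1)s$, so $\rho_i$ equals $s$ at both. The values agree, and $X$ is incentivizable by Lemma \ref{lem:glue}.

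Suppose that $X$ is jointly aligned. Because \eqref{eq:circuit} is the only relation, $\dim W_h=m$ and $\bar y_0,\bar z_0\notin W_h$. As $u(h)=0$, a change of basis lets us take $\bar d=\bar t$ and $\lambda\in\Pi$. The coordinates of $\bar t+\bar y_0\lambda$ and of $\bar t+\bar y_0f$ must then span the same space. Each span is the graph of a linear map from $W_h$ to $\R\bar y_0$, so $\lambda=f$. The same argument at $c_0$ gives $\lambda=-f$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}(ii)]
Take vertices $1,\dots,3m$, and join two of them when they differ by at most $2$. Let $T_i=\{3i-2,3i-1,3i\}$ for $i=1,\dots,m$. For each edge of each $T_i$, add a \emph{tip}: a new vertex joined to the two ends of that edge. The graph has $6m$ vertices. It is built from a triangle by repeatedly joining a new vertex to both ends of an edge. So it is $2$-connected and has a cycle basis of triangles. By Lemma \ref{lem:realize}, it is the adjacency graph of a task with $6m$ states and independent actions.

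Fix $T=T_i$. Each component of $G-T$ is adjacent to exactly two vertices of $T$. For $x$ in such a component, let $o(x)$ be the third vertex of $T$. For $x\in T$, let $o(x)$ be either of the other two vertices of $T$. Define the $i$th question by
\[
X_i(x)=\sum_{y\in T}u(y)-2u(o(x))-u(x).
\]
For $x\in T$, switching the choice of $o(x)$ only changes the sign of $X_i(x)$. For any edge $xx'$ of $G$, such switches can make $o(x)=o(x')$, and then $X_i(x)-X_i(x')=u(x')-u(x)$. Hence $(\E_pX_i(x))^2=(\E_pX_i(x'))^2$ whenever $A(p)=\{x,x'\}$. By Lemma \ref{lem:glue} with $g_x=|\cdot|^2$, the profile $X=(X_1,\dots,X_m)$ is incentivizable.

Let $Y(x)=X_i(x)$ if $x$ is a tip of $T_i$, and let $Y(x)=X_1(x)$ if $x$ is not a tip. Then $X$ reveals $Y$. Suppose that $\bar Y(x)\in M+e_x$ for all $x$. For every $i$ and every tip $x$ of $T_i$, the subspace $M$ contains a vector
\[
\sum_{y\in T_i}e_y-2e_{o(x)}+\gamma_xe_x .
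\]
The three tips of $T_i$ have three different values of $o(x)$. So the coefficients of these $3m$ vectors on $e_1,\dots,e_{3m}$ form a block-diagonal matrix whose $3\times3$ blocks have $-1$ on the diagonal and $1$ elsewhere. These blocks are invertible. Hence $\dim M\ge3m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
The set $A(p)$ is the product of the optimal sets of the tasks. So $\E_pu_i(a_i)$ is the same for all $a\in A(p)$. Lemma \ref{lem:glue}, with $\varphi_a=\sum_i\lambda_iu_i(a_i)+d$ and $g_a=|\cdot|^2$, gives sufficiency.

For necessity, note two properties of each task $i$. First, $\dim E_{A_i}\ge m+3$. Second, in any system for task $i$ whose subspaces have dimension at most $m+1$, some subspace of dimension at most $m$ fits every action. This follows from Proposition \ref{prop:core} or Lemma \ref{lem:complete}, together with Lemma \ref{lem:fit}(i).

Work in $H\oplus\R^I$, where $H$ refers to the product state space. For $x\in A_i$, put $e^i_x=(\bar u_i(x),\epsilon_i)$, where $\epsilon_i$ is the $i$th unit vector. These vectors satisfy the same linear relations as the vectors $e_x$ of task $i$. For $j=0,\dots,I$ we construct subspaces $S_j(a)$ of dimension at most $m$, depending only on $(a_{j+1},\dots,a_I)$, such that:
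\begin{enumerate}
\item[(a)] $W_a+\sum_{i\le j}\R e^i_{a_i}=S_j(a)+\sum_{i\le j}\R e^i_{a_i}$ for all $a$;
\item[(b)] $S_j(a)+\ell=S_j(b)+\ell$ whenever $a,b$ differ only in one task $i>j$, the actions $a_i,b_i$ are adjacent in $G_i$, and $\ell=e^i_{a_i}-e^i_{b_i}$.
\end{enumerate}
Take $S_0(a)=W_a$. Profiles $a,b$ as in (b) are adjacent in the product, as a product belief shows. So (b) holds by Lemma \ref{lem:adj}.

Given $S_{j-1}$, fix $(a_{j+1},\dots,a_I)$ and let $a_j$ vary. By (b), the subspaces $S_{j-1}(a)+e^j_{a_j}$ form a system for task $j$. Let $S_j(a)$ be a subspace of dimension at most $m$ that fits every action of this system. Then (a) holds at $j$.

To check (b), take such $a,b$ with $i>j$, and write $S=S_j(a)$ and $S'=S_j(b)$. Property (b) at $j-1$ gives
\[
S+\ell+e^j_x=S'+\ell+e^j_x\qquad\text{for all }x\in A_j .
\]
If some $w\in S'$ lay outside $S+\ell$, then every $e^j_x$ would lie in $S+\ell+w$. That space has dimension at most $m+2$, whereas the $e^j_x$ span at least $m+3$ dimensions. So $S'\subseteq S+\ell$, and symmetry gives (b).

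The subspace $S_I$ does not depend on $a$. Choose spanning vectors $(d_k,-\lambda_{1k},\dots,-\lambda_{Ik})$, $k=1,\dots,m$, with $d_k\in H$. Intersecting (a) with $H$ shows that $W_a$ is spanned by the $m$ vectors $d_k+\sum_i\lambda_{ik}\bar u_i(a_i)$. As in Lemma \ref{lem:fit}, equality of row spaces supplies the invertible matrices $\Gamma(a)$.
\end{proof}

\section{Supplemental Results on Adjacency Graphs}\label{app:graph}

\begin{lemma}\label{lem:conn}
The graph $G$ is connected, and so is the subgraph induced by $A(p)$ for every $p$.
\end{lemma}

\begin{proof}
No three payoff vectors are collinear, since the middle one would never be uniquely optimal. So the beliefs at which three given actions tie lie in an affine set of codimension at least two in the simplex.

Take a convex neighborhood $O$ of $p$ in $\Delta(\Theta)$ on which $A(q)\subseteq A(p)$. Each $a\in A(p)$ is uniquely optimal on a nonempty open subset of $O$; to see this, mix $p$ with a belief at which $a$ is the unique optimum. Join the subsets for $a$ and $b$ by a segment that avoids all triple ties. The sets $P_x$, $x\in A(p)$, cover this segment by closed intervals, and intervals that meet belong to adjacent actions. This gives a path from $a$ to $b$ within $A(p)$. The same argument with $O=\Delta(\Theta)$ shows that $G$ is connected.
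\end{proof}

\begin{lemma}\label{lem:parity}
Let the task be in $4$-general position. A set of edges that meets every triangle of $G$ in an even number of edges meets every cycle in an even number of edges.
\end{lemma}

\begin{proof}
Let $f$ be the indicator of the set, with values in $\mathbb{Z}_2$, and put $f(aa)=0$. Let $\Omega$ be the open set of full-support beliefs with $|A(p)|\le3$. By general position, four actions can tie only on an affine set of codimension at least three. So $\Omega$ is an open convex set with parts of finitely many such affine sets removed. It is therefore connected and simply connected: a loop can be approximated by a generic polygon and coned off from a generic point.

If $p\in\Omega$, any two actions in $A(p)$ are adjacent. Indeed, when there is a third optimal action, independence lets us perturb $p$ so that it drops out while the other two stay tied. So $f(ab)+f(bc)=f(ac)$ for all $a,b,c\in A(p)$.

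Take one copy of $(P_a\cap\Omega)\times\mathbb{Z}_2$ for each $a$. Whenever $a,b\in A(p)$, identify $(p,s)$ in copy $a$ with $(p,s+f(ab))$ in copy $b$. The identity above makes these identifications consistent. Since $A(q)\subseteq A(p)$ for $q$ near $p$, it also shows that the resulting space is a two-sheeted covering of $\Omega$. As $\Omega$ is simply connected, the covering has a continuous section.

Each $P_a\cap\Omega$ is connected, because the convex set of full-support beliefs with $A(p)=\{a\}$ is dense in it. So the section has a constant value $s_a$ in copy $a$. Every edge $ab$ is witnessed by a full-support belief, as in the proof of Lemma \ref{lem:adj}. Hence $f(ab)=s_a+s_b$, and $f$ sums to zero around every cycle.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:boundary}]
Suppose that $\partial C$ splits into nonempty sets $N_1,N_2$ with no bridged pair between them. Let $\mathcal{E}$ be the set of edges from $C$ to $N_1$. Consider a triangle that contains an edge $cb\in\mathcal{E}$, with $c\in C$. Its third vertex is adjacent to $c$, so it lies in $C$ or in $\partial C$. In the second case it is bridged to $b$, and so lies in $N_1$. In both cases the triangle contains exactly two edges of $\mathcal{E}$.

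By Lemma \ref{lem:parity}, every cycle contains an even number of edges of $\mathcal{E}$. Now take an edge from $C$ to $N_1$ and an edge from $C$ to $N_2$. Join their ends by a path in $C$ and a path in $B$. The resulting cycle contains exactly one edge of $\mathcal{E}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:realize}
Let a graph be built from a triangle by repeatedly joining a new vertex to both ends of an edge. Then it is the adjacency graph of a task in which $A$ is independent and $|\Theta|=|A|$.
\end{lemma}

\begin{proof}
Start with the three-option MCQ task. Given a task and an edge $ab$, choose $q$ with $A(q)=\{a,b\}$. Add a state $\theta^*$ with $u(x,\theta^*)=\E_qu(x)$ for every old action $x$. Each new belief gives the old actions the same expected payoffs as some old belief does.

Now add an action $c$ that pays $\E_qu(a)+1$ in $\theta^*$ and $-K$ in the old states, with $K$ large. At beliefs supported on the old states, $c$ is not optimal. So the old edges remain, and each old action is still uniquely optimal somewhere. By the previous paragraph, no new edge joins two old actions.

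The action $c$ is uniquely optimal at the point mass on $\theta^*$. It is optimal only near that belief, where no old action other than $a$ or $b$ can be optimal. On the open segment from $\theta^*$ to an old belief at which $a$ is uniquely optimal, $a$ is the unique best old action, and it ties with $c$ at some point. The same holds for $b$. So the neighbors of $c$ are exactly $a$ and $b$.

Finally, the functional $v\mapsto v(\theta^*)-\E_qv$ vanishes on constants and on the old payoff vectors, but not on $u(c)$. Hence the enlarged action set is independent.
\end{proof}

\end{document}
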